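# Calibration of Finite Order and the Paths of Probability Forecast Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequences of probability forecasts for a single observation. Auto-calibration makes such a sequence a martingale, but the usual checks involve only a few forecasts at a time. We call a sequence calibrated to order $k$ if there is an auto-calibrated sequence that reproduces the joint distribution of the observation and any $k$ updates. We show that no finite order secures Doob's inequalities or the martingale convergence theorem. For every $k$ there is an infinite sequence for a binary observation, calibrated to order $k$, which converges to the observation in mean square and almost surely has lower limit $0$ and upper limit $1$. For fixed $k\ge2$ and large $n$, the largest expected number of upcrossings of $[1/4,3/4]$ by $n$ such forecasts lies between constant multiples of $(\log n)^{1/4}$ and $(\log n)^2$. For observations in any Borel space, we determine which closed polygonal paths can be followed at order $k$, to any accuracy and with probability arbitrarily close to one. They are those whose class in the fundamental group of their image lies in term $\lfloor k/2\rfloor+1$ of the lower central series.

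## 1. Introduction

A forecaster who is asked repeatedly about one observation, $Y$, produces a *fixed-event* sequence $(\mu_1,\ldots,\mu_n)$ of random probability measures. In [18], Wilkinson and Ferro call the sequence *auto-calibrated* if $\mu_i=\mathcal L(Y|\mu_1,\ldots,\mu_i)$ for every $i$. They show that this holds exactly when $(\mu_1,\ldots,\mu_n,\delta_Y)$ is a martingale, and that it makes certain 'synthetic' probability integral transform (PIT) values independent and uniform.

The martingale property matters to a user of the forecasts because it controls their path. An auto-calibrated probability that starts at $0.01$ reaches $0.99$ with probability at most $1/99$. The expected number of times that it climbs from $1/4$ to $3/4$ is at most $1/2$. If it is updated infinitely often then it converges almost surely.

Auto-calibration refers to the whole history, whereas most of the conditions that are checked involve a few forecasts at a time. In [16], Nordhaus checks whether pairs of revisions are uncorrelated. Foster and Stine [6] regress revisions on earlier forecasts, and both they and Augenblick and Rabin [1] check the expected sum of squared revisions. In a related setting, Collina, Goel, Gupta and Roth [4] obtain a tractable form of calibration by conditioning only on the two latest predictions. Example 6.3 of [18] has a miscalibration that is missed by the synthetic PIT values but exposed by passing to a subsequence, and its authors suggest subsequences and regression trees as ways of strengthening their test. How much of the behaviour of a martingale can checks of this kind secure?

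There is reason to hope that a modest number of forecasts would be enough. A walk with $n$ fair steps of size one has expected maximum $O(\sqrt n)$ as soon as its steps are four-wise independent, although Narayanan shows in [13] that three-wise independence does not suffice. In [5], Föllmer, Wu and Yor construct non-Brownian processes with the $k$-dimensional marginals of Brownian motion, but those marginals already force regular paths. Other related work includes that of Nelson [14], on sequences in which every pair of terms is a martingale, and Pitman [17], who shows that the one-dimensional marginals of an unbounded martingale need not determine whether it converges. We know of no earlier result deciding whether, for large $k$, the $k$-dimensional marginals of a bounded martingale force convergence.

In this paper, we show that they do not. We consider forecasters for whom any $k$ updates, together with $Y$, have exactly the distribution that they have for some auto-calibrated forecaster. For every $k$, such a forecaster can swing between near-certainty and near-impossibility of a binary event infinitely often. In $n$ forecasts, for fixed $k\ge2$, the largest expected number of swings lies between two powers of $\log n$.

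With more than two outcomes, checks of finite order do constrain the path. For closed polygonal paths we find exactly which ones can be followed with probability tending to one, and the answer is topological. A single circuit of a triangle of forecasts is excluded at order two, while any path that retraces its own steps is possible at every order.

Several of our tools come from elsewhere. The duality between matching marginals and low-degree functions is of the kind used by Bogdanov, Ishai, Viola and Williamson [2]. We bound such functions by the symmetrisation of Minsky and Papert [11] and Markov's inequality for polynomials, as Nisan and Szegedy do in [15]. We also use Harris' correspondence between random walks and branching processes [9], and a random scale like that in Gnedin's solution to the game of googol [7]. Our use of Ramsey's theorem to remove time labels follows Naor and Stockmeyer [12].

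In section 2, we define calibration of finite order and give its dual form. In section 3, we prove our main estimate. We apply it to binary observations in section 4 and to general observations in section 5. Section 6 contains examples and section 7 a discussion.

## 2. Calibration of finite order

In this section we define the property to be studied and reduce the construction of forecasts with that property to an inequality.

Let $Y$ be a random element in a Borel space. By Proposition 2.4 of [18], $(\mu_1,\ldots,\mu_n)$ is auto-calibrated if and only if it is a martingale and $\mu_n=\mathcal L(Y|\mu_1,\ldots,\mu_n)$. We call $D_i=(\mu_i,\mu_{i+1})$ the $i$th *update*.

**Definition 2.1.** Let $k\ge1$. A finite or infinite sequence of at least two forecasts for $Y$ is *calibrated to order $k$* if there is an auto-calibrated sequence of the same length, with updates $D_i'$ and observation $Y'$, such that
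$$(D_{i_1},\ldots,D_{i_k},Y)\overset{d}{=}(D'_{i_1},\ldots,D'_{i_k},Y')\qquad\text{for all }i_1,\ldots,i_k.$$

If a sequence is calibrated to order $k$ then every subsequence of at most $k$ forecasts is auto-calibrated, by the Tower Law. For real $Y$, Proposition 4.4 of [18] shows that the synthetic PIT values of such a subsequence are i.i.d. uniform. So are any $k$ synthetic PIT values of the full sequence, and each of them is independent of any $k-1$ earlier forecasts.

We shall construct our forecasts on finite state spaces. Let $E$ be a finite subset of a real vector space. A *path* is a sequence $x=(x_0,\ldots,x_n)$ in $E$ with a prescribed starting point. Its *steps* are the pairs $(x_{i-1},x_i)$. A step is a *pause* if its two entries are equal and a *move* otherwise.

**Definition 2.2.** A function on a set of paths is *$k$-local* if it is a sum of terms, each depending only on $x_n$ and on at most $k$ steps. Two laws on paths *agree to order $k$* if they give the same expectation to every $k$-local function.

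Suppose that $E$ consists of probability measures and that $Q$ agrees to order $k$ with a martingale law $P$. Under each law, draw the observation from $x_n$, conditionally on the path. Then $P$ gives an auto-calibrated sequence, so $Q$ gives a sequence calibrated to order $k$.

**Lemma 2.3.** *Let $A$ be a set of paths. The largest value of $Q(A)$, among laws $Q$ that agree to order $k$ with some martingale law, is*
$$\inf_F\,\max_P\ \mathbb E_P[F],$$
*where $F$ ranges over $k$-local functions with $F\ge\mathbf 1_A$ and $P$ ranges over martingale laws.*

The proof is in the Appendix.

## 3. Concealing an excursion

In this section we show that a non-negative $k$-local function, if no martingale makes it large, can hardly distinguish a suitably timed excursion from a constant path.

Fix $\theta\in(0,1]$. Throughout the section, $C$ denotes a constant that depends only on $\theta$ and may change from line to line. For an integer $H$, let $h=1/H$ and consider paths from $0$ in
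$$E=\{-\theta,\ 0,\ h,\ 2h,\ \ldots,\ 1,\ 1+\theta\}.$$
A *loop* is a path that stays in $[0,1]$, moves only by $\pm h$, and ends at $0$. An *excursion* is a loop that makes $H$ upward moves and then $H$ downward moves, with any pauses. We write $\mathbf 0$ for the constant path. For a non-negative function $F$ on loops, let
$$\|F\|=\max_P\ \mathbb E_P[F;\ \text{the path is a loop}],$$
where $P$ ranges over martingale laws.

**Proposition 3.1.** *Let $k\ge1$ and $\eta\in(0,1)$. There are integers $H$ and $n\le\exp(Ck^{10}\eta^{-4})$, and a random excursion $\xi$ with $n$ steps, such that every non-negative $k$-local function $F$ on loops satisfies*
$$|\mathbb E[F(\xi)]-F(\mathbf 0)|\le\eta\|F\|.$$

We first note that a martingale can *attempt* any move of a loop. To attempt the move from $x$ to $x+h$, it goes to $x+h$ with probability $(x+\theta)/(x+\theta+h)$, and otherwise goes to $-\theta$ and stays there. Downward moves are attempted in the same way using $1+\theta$. Each attempt succeeds with probability at least $e^{-h/\theta}$. Hence a loop $x$ with $R$ moves satisfies
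$$F(x)\le e^{Rh/\theta}\|F\|.\tag{1}$$
We may therefore assume that $\|F\|=1$. We shall also need the following standard fact, proved in the Appendix.

**Lemma 3.2.** *Let $g$ be a polynomial of degree at most $k$ with $|g|\le K$ on $\{0,\ldots,H\}$, where $H\ge2k^2$. Then $|g(1)-g(0)|\le4k^2K/H$.*

The idea is to regard loops as the contours of trees. An excursion is the contour of a tree with no branching, and a random walk is the contour of a critical branching process. Both trees have, on average, one vertex in each generation. We will show that this gives them almost the same effect on $F$ over a short range of heights.

Let $M\ge k^2$ be an integer that is sufficiently large in terms of $\theta$, and set
$$H=k^2M^3,\qquad B=\lceil e^MH^5\rceil.$$
We divide time into nested blocks. A block of level $H+1$ is empty. For $i\le H$, a block of level $i$ consists of $B$ consecutive *slots*, and each slot consists of one opening step followed by a block of level $i+1$. The whole time axis is a block of level $0$, so $n\le(2B)^{H+1}$.

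Call an integer $t$ *admissible* if $4H\le t<B$. A *marked tree* is a rooted tree of height at most $H$ in which every vertex has an admissible mark and at most $4H$ children. It determines a random loop as follows.

The root owns the block of level $0$. A vertex at height $i$ with mark $t$ owns a block of level $i$, at the start of which the path is at $ih$. Its children are assigned to distinct slots among the first $t$, uniformly at random and independently of the other assignments. In the slot of a child, the opening step is an upward move and the child owns the rest of the slot. In slot $t+1$, the opening step is a downward move, unless the vertex is the root. Every step not specified by these rules is a pause.

We write $\Phi(\tau)$ for the expectation of $F$ on the loop of the tree $\tau$. By (1),
$$0\le\Phi(\tau)\le C\qquad\text{if $\tau$ has at most $4H$ edges.}\tag{2}$$
All attachments below are understood to keep the height at most $H$.

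**Lemma 3.3.** *Let $\tau$ be a marked tree.*

*(i) Attach $j$ independent copies of a random marked tree, as new children, to a vertex of $\tau$ that has at most $3H$ children. Then the expectation of $\Phi$ is a polynomial of degree at most $k$ in $j\in\{0,\ldots,H\}$.*

*(ii) Suppose that $\tau$ has at most $2H$ edges, and let $a$ and $b$ be new marked leaves, each attached to a vertex of $\tau$. Then*
$$|\Phi(\tau+a)-\Phi(\tau)|\le Ck^2h,\tag{3}$$
$$|\Phi(\tau+a+b)-\Phi(\tau+a)-\Phi(\tau+b)+\Phi(\tau)|\le Ck^4h^2.\tag{4}$$

*Proof.* (i): Condition on the slots assigned to the vertices of $\tau$. The copies occupy a uniformly random set of $j$ of the $N\ge H$ free slots of the vertex. Each term of $F$ depends on the contents of at most $k$ of these slots. The probability that $r$ specified slots are occupied and $s$ others are empty is
$$\frac{(j)_r\,(N-j)_s}{(N)_{r+s}},$$
where $(j)_r$ is the falling factorial. This is a polynomial in $j$ of degree $r+s$. Given the pattern, the distribution of the contents does not depend on $j$, which proves (i).

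(ii): Let $g(j,l)$ be the value of $\Phi$ after attaching $j$ copies of $a$ and $l$ copies of $b$, for $0\le j,l\le H$. By (i), it is a polynomial of degree at most $k$ in each variable. By (2), it is bounded by $C$. Lemma 3.2 gives $|g(1,l)-g(0,l)|\le Ck^2h$ for each $l$, and $l=0$ is (3). Applying Lemma 3.2 to $l\mapsto g(1,l)-g(0,l)$ gives (4). ∎

We next choose the marks. Let $\lambda_1=H^{-3}$ and $\lambda_0=e^{-M}\lambda_1$, and let $\lambda$ have density $1/(M\lambda)$ on $[\lambda_0,\lambda_1]$. Define the laws of $T$ and $\hat T$ on the non-negative integers by
$$\mathbb P(T=t)=\mathbb E[\lambda(1-\lambda)^t],\qquad\mathbb P(\hat T=t)=\mathbb E[t\lambda^2(1-\lambda)^{t-1}].$$
The difference of these probabilities is $M^{-1}\big[\lambda(1-\lambda)^t\big]_{\lambda_0}^{\lambda_1}$, so
$$\sum_t|\mathbb P(T=t)-\mathbb P(\hat T=t)|\le2/M.\tag{5}$$
Each of $T$ and $\hat T$ is less than $4H$ with probability at most $4H\lambda_1$, and each has mean at most $2/\lambda_0$. Thus each is inadmissible with probability at most $6h^2$. Let $T_1^*,T_2^*,\ldots$ be i.i.d. with the law of $\hat T$ conditioned to be admissible.

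A *line* is a marked tree with no branching. For a line $\sigma$, we write $\sigma[t_1,\ldots,t_i]$ for the line extended by $i$ further vertices with these marks.

**Lemma 3.4.** *If $\sigma$ is a line of height at most $H-M$ then*
$$\big|\mathbb E\big[\Phi(\sigma[T_1^*,\ldots,T_M^*])\big]-\Phi(\sigma)\big|\le Ck^2h.$$

*Proof. A branching process:* We define a random tree $\mathcal T$ with generations $1,\ldots,M$ and one vertex in generation $1$. Each vertex draws its own independent $\lambda$ and then works through an unlimited sequence of slots. At each slot it stops with probability $\lambda$, has a child with probability $\lambda$, and otherwise does nothing. In generation $M$, having a child is replaced by doing nothing. The mark of a vertex is the number of slots before it stops, and has the law of $T$.

Before generation $M$, the number of children is geometric with mean $1$ and variance $2$. The generation sizes $N_i$ therefore satisfy $\mathbb E[N_i]=1$ and $\mathbb E[N_i^2]\le2M$, and the number of vertices satisfies
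$$\mathbb E[|\mathcal T|^2]\le2M^3.\tag{6}$$
Let $\mathcal G$ be the event that $|\mathcal T|\le H$ and all marks are admissible. Then
$$\mathbb P(\mathcal G^c)\le2M^3h^2+6Mh^2\le8M^3h^2\le8h.\tag{7}$$
On $\mathcal G$, let $\Psi(\mathcal T)=\Phi(\sigma+\mathcal T)-\Phi(\sigma)$, where $\mathcal T$ is attached to the top vertex of $\sigma$. By (2), $|\Psi|\le C$.

*The effect of $\mathcal T$ is small:* Let $j\le H$. Choose in advance the slots of $\sigma$, and $j$ uniformly random slots among those available to children of its top vertex. Run independent copies of $\mathcal T$ in these slots, generating the path as the vertices make their decisions. If a vertex reaches the end of its block without stopping, freeze the path.

Given $\lambda$ and a mark $t$, each of the first $t$ slots of a vertex before generation $M$ independently holds a child with probability $\lambda/(1-\lambda)$. The subtrees of the children are i.i.d. So, given the marked trees, the slots are assigned uniformly, as in the definition of $\Phi$.

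A vertex before generation $M$ moves up and down with equal probabilities at each opening step. The only other moves are those of $\sigma$, the entries into the $j$ copies, and the exits from generation $M$. If we replace each of these by an attempt then the path is a martingale.

The attempts belonging to $\sigma$ all succeed with probability at least $e^{-2/\theta}$. Let $w(\mathcal T)$ be $\mathbf 1_{\mathcal G}$ times the probability that all attempts belonging to a copy succeed. It depends only on the marked tree, and
$$\mathbf 1_{\mathcal G}\,e^{-(1+N_M)h/\theta}\le w\le\mathbf 1_{\mathcal G}.$$
Hence $\mathbb E[w]\ge1-Ch$, by (7). Let $\mathcal T'$ have density $w/\mathbb E[w]$ with respect to the law of $\mathcal T$, and let $g(j)$ be the expectation of $\Phi$ when $j$ independent copies of $\mathcal T'$ are attached to the top of $\sigma$. Since $F\ge0$ and $\|F\|=1$, the martingale just constructed gives
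$$e^{-2/\theta}\,\mathbb E[w]^j\,g(j)\le1.$$
Thus $0\le g(j)\le C$ for $j\le H$. Lemmas 3.3(i) and 3.2 now give $|\mathbb E[\Psi(\mathcal T')]|=|g(1)-g(0)|\le Ck^2h$. Since $\mathbb E\big|w/\mathbb E[w]-\mathbf 1_{\mathcal G}\big|\le Ch$, it follows that
$$|\mathbb E[\Psi(\mathcal T);\mathcal G]|\le Ck^2h.\tag{8}$$

*Expansion over vertices:* Define
$$a(t_1,\ldots,t_i)=\Phi(\sigma[t_1,\ldots,t_i])-\Phi(\sigma[t_1,\ldots,t_{i-1}])$$
if all the marks are admissible, and $a=0$ otherwise. By (3), $|a|\le Ck^2h$. For a vertex $u$ of $\mathcal T$, let $a(u)$ be the value of $a$ at the marks on the ancestral line from generation $1$ to $u$.

On $\mathcal G$, add the vertices of $\mathcal T$ to $\sigma$ one at a time, with parents before children, and consider the increment of $\Phi$ when $u$ is added. Remove, one leaf at a time, the earlier vertices of $\mathcal T$ that are not ancestors of $u$. By (4), each removal changes the increment by at most $Ck^4h^2$, and at the end the increment is $a(u)$. Therefore
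$$\Big|\Psi(\mathcal T)-\sum_u a(u)\Big|\le Ck^4h^2|\mathcal T|^2\qquad\text{on }\mathcal G.$$
By (6) and the choice of $H$, the right side has expectation at most $Ck^2h$. Also, (6), (7) and the Cauchy–Schwarz inequality give $\mathbb E[|\mathcal T|;\mathcal G^c]\le4M^3h\le4$. Combining these bounds with (8),
$$\Big|\mathbb E\Big[\sum_u a(u)\Big]\Big|\le Ck^2h.\tag{9}$$

*Comparison with a line:* For a vertex before generation $M$,
$$\mathbb E[\text{number of children};\ \text{mark}=t]=\mathbb E\Big[\lambda(1-\lambda)^t\frac{t\lambda}{1-\lambda}\Big]=\mathbb P(\hat T=t).$$
Applying this one generation at a time gives
$$\mathbb E\Big[\sum_u a(u)\Big]=\sum_{i=1}^M\mathbb E[a(\hat T_1,\ldots,\hat T_{i-1},T)],$$
where the arguments are independent and each $\hat T_l$ has the law of $\hat T$. By (5), the law of the arguments is within total variation distance $1/M+6Mh^2\le7/M$ of that of $(T_1^*,\ldots,T_i^*)$. Making this replacement in all $M$ terms changes the sum by at most $Ck^2h$. The new sum telescopes to the difference in the statement, so (9) completes the proof. ∎

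*Proof of Proposition 3.1.* Start from a root with mark $B-1$, whose loop is $\mathbf 0$. Extend it by vertices with marks $T_1^*,\ldots,T_H^*$, and let $\xi$ be the loop of the resulting line. Applying Lemma 3.4 conditionally, $H/M$ times, gives
$$|\mathbb E[F(\xi)]-F(\mathbf 0)|\le Ck^2/M.$$
Take $M=\lceil C'k^2/\eta\rceil$, with $C'$ sufficiently large in terms of $\theta$. Then the right side is at most $\eta$, and $\log n\le(H+1)\log(2B)\le Ck^2M^4\le Ck^{10}\eta^{-4}$. ∎

**Corollary 3.5.** *Let $x,y\in(0,1)$ be distinct, $k\ge1$ and $\eta\in(0,1)$. There is a law $Q$ on paths from $x$, in a finite subset of $(0,1)$, which agrees to order $k$ with a martingale law and under which the path goes monotonically from $x$ to $y$ and back with probability at least $1-\eta$. For $x=1/4$ and $y=3/4$, the number of steps can be taken to be at most $\exp(Ck^{10}\eta^{-4})$ with $C$ absolute.*

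*Proof.* Let $A$ be the set of excursions, let $F\ge\mathbf 1_A$ be $k$-local, and let $c=\max_P\mathbb E_P[F]$. Both $F(\mathbf 0)$ and $\|F\|$ are at most $c$, so Proposition 3.1 gives $1\le\mathbb E[F(\xi)]\le(1+\eta)c$. By Lemma 2.3, some $Q$ that agrees to order $k$ with a martingale law has $Q(A)\ge1-\eta$. Now apply the affine map taking $0$ to $x$ and $1$ to $y$, having chosen $\theta$ so that the image of $E$ lies in $(0,1)$. For the last statement take $\theta=1/4$. ∎

## 4. Forecasts of a binary observation

In this section we show that the martingale convergence theorem and the upcrossing inequality fail at every finite order. We take $Y\in\{0,1\}$ and identify $\mu_i$ with $p_i=\mu_i(\{1\})$.

We shall join together the paths given by Corollary 3.5. Divide time into consecutive pieces. Suppose that for each piece, and each of the finitely many values $x$ at which it can start, we have a law $Q_x$ that agrees to order $k$ with a martingale law $P_x$. By adding pauses at the end, we can make the length of the piece independent of $x$. Form $Q$ by using $Q_x$ whenever the piece starts at $x$, independently of the rest of the past, and form $P$ in the same way.

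Then $P$ is a martingale law. Since Definition 2.2 includes the final value of a path, the values at the junctions have the same joint law under $Q$ and $P$. Given these values, the pieces are independent, and any $k$ steps within a piece have the same conditional law under both. Hence any $k$ steps, together with all the junction values, have the same law under $Q$ and $P$.

**Theorem 4.1.** *For every $k\ge1$ there is an infinite sequence of forecasts $p_1,p_2,\ldots$ for a binary observation $Y$ which is calibrated to order $k$, satisfies $\mathbb E[(p_i-Y)^2]\to0$, and almost surely has*
$$\liminf_{i\to\infty}p_i=0,\qquad\limsup_{i\to\infty}p_i=1.$$

*Proof.* Start at $1/2$. For each $j\ge1$, use three pieces, writing $x\in(0,1)$ for the starting value of each. The first is given by Corollary 3.5 with $\eta=2^{-j}$ and some $y>\max(x,1-2^{-j})$. The second is given by the same corollary with $\eta=2^{-j}$ and some $y<\min(x,2^{-j})$. The third, under both laws, is a single step to $x\pm x(1-x)$ with equal probabilities.

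The junction values form a bounded martingale, so they converge almost surely to a limit $Y$. The third pieces force $Y\in\{0,1\}$. Under $P$, the whole sequence is a bounded martingale with limit $Y$, and so it is auto-calibrated. Since $Y$ is a function of the junction values, the sequence under $Q$ is calibrated to order $k$. In particular, $\mathbb E[(p_i-Y)^2]$ is the same under both laws and tends to $0$. By the Borel–Cantelli lemma, under $Q$ all but finitely many of the first and second pieces reach their targets. ∎

Let $U$ denote the number of upcrossings of $[1/4,3/4]$ by $(p_1,\ldots,p_n)$. Under auto-calibration, Doob's inequality gives $\mathbb E[U]\le1/2$.

**Theorem 4.2.** *(i) Let $k,m\ge1$ and $\varepsilon\in(0,1)$. There is a sequence of at most $\exp(Ck^{10}(m/\varepsilon)^4)$ forecasts for a binary observation, with $C$ absolute, which is calibrated to order $k$ and which, with probability at least $1-\varepsilon$, consists of $m$ monotone journeys from $1/4$ to $3/4$ and back.*

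*(ii) If $(p_1,\ldots,p_n)$ is calibrated to order $2$ then $\mathbb E[U]\le2L(L+1)$, where $L=\lceil\log_2n\rceil$.*

*Consequently, for fixed $k\ge2$ and large $n$, the supremum of $\mathbb E[U]$ over sequences of length $n$ calibrated to order $k$ lies between positive constant multiples of $(\log n)^{1/4}$ and $(\log n)^2$.*

*Proof.* (i): Start at $1/4$ and join $m$ pieces. A piece that starts at $1/4$ is given by Corollary 3.5 with $y=3/4$ and $\eta=\varepsilon/m$. A piece that starts elsewhere is constant. Draw $Y$ from the last forecast.

(ii): We use the argument of Rademacher and Menshov. Add pauses so that there are $2^L$ steps. At each of the $L+1$ dyadic scales, the expected sum of squared increments equals that of a martingale in $[0,1]$, and so is at most $1/4$. Each upcrossing is a union of at most $2L$ disjoint dyadic intervals, whose squared increments sum to at least $1/(8L)$ by the Cauchy–Schwarz inequality. Different upcrossings use different intervals, so $\mathbb E[U]/(8L)\le(L+1)/4$.

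For the lower bound in the last statement, take $\varepsilon=1/2$ in (i) and add pauses. ∎

Calibration to order $k$ makes the synthetic PIT values of short subsequences exactly i.i.d. uniform. For these forecasts, long subsequences are of little help either.

**Proposition 4.3.** *For the forecasts constructed in Theorem 4.2(i), with $k\ge2$, the synthetic PIT values of any fixed subsequence have a joint law within total variation distance $\varepsilon+\sqrt{3\varepsilon}$ of the i.i.d. uniform law.*

*Proof.* Let the subsequence have indices $i_1<\cdots<i_r$, and put $i_{r+1}=n$. Given all the forecasts, its synthetic PIT values are independent. Writing $p=p_{i_l}$ and $q=p_{i_{l+1}}$, the $l$th has density $(1-q)/(1-p)$ on $(0,1-p)$ and $q/p$ on $(1-p,1)$. On the event in Theorem 4.2(i), its Kullback–Leibler divergence from the uniform law is at most $(q-p)^2/(p(1-p))\le6(q-p)^2$. Calibration to order $2$ gives
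$$\mathbb E\Big[\sum_l(p_{i_{l+1}}-p_{i_l})^2\Big]\le\mathbb E[(p_n-p_1)^2]\le\varepsilon.$$
The result follows from Pinsker's and Jensen's inequalities. ∎

## 5. Forecasts of a general observation

In this section we let $Y$ take values in any Borel space, and determine which closed polygonal paths the forecasts can follow.

A *route* is a closed polygon $\gamma$ whose finitely many vertices are probability measures, starting and ending at $\nu_0$. After adding vertices, its image is a finite graph $G$ whose straight edges meet only at common endpoints, and $\gamma$ is a closed walk in $G$. A forecast sequence *follows $\gamma$ to within $\varepsilon$* if its linear interpolation and $\gamma$ can be traversed continuously from start to finish, with pauses allowed, so that their total variation distance is always less than $\varepsilon$.

**Definition 5.1.** A route is *concealable at order $k$* if, for every $\varepsilon>0$, some finite sequence calibrated to order $k$ follows it to within $\varepsilon$ with probability at least $1-\varepsilon$.

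If we required auto-calibration in this definition then only constant routes would qualify, by Doob's maximal inequality.

Let $\Pi$ be the fundamental group of $G$. Its elements are closed walks from $\nu_0$, where two walks are identified if they differ by inserting or deleting an edge followed immediately by its reverse. It is free, with one generator $g_j$ for each edge $e_j$ outside a spanning tree. Its lower central series is defined by $\Pi_1=\Pi$ and $\Pi_{s+1}=[\Pi_s,\Pi]$.

We need the following classical results of Magnus; see Chapter 5 of [10].

- Let $I$ be the ideal of the real group ring spanned by the elements $g-1$. If $g\in\Pi_s$ then $g-1\in I^s$.
- Let $\psi$ be the homomorphism from $\Pi$ to power series in non-commuting variables $X_j$ given by $\psi(g_j)=\exp(X_j)$. Then $g\in\Pi_{s+1}$ if and only if $\psi(g)-1$ has no terms of degree at most $s$. (The usual statement has $1+X_j$ in place of $\exp(X_j)$, which does not affect the terms of lowest degree.)
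- The intersection of all the $\Pi_s$ is trivial.

**Theorem 5.2.** *Let $\gamma$ be a route and let $k\ge1$. Then the following are equivalent:*

*(i) $\gamma$ is concealable at order $k$;*

*(ii) the class of $\gamma$ lies in $\Pi_{\lfloor k/2\rfloor+1}$.*

*Consequently, $\gamma$ is concealable at every order if and only if it can be reduced to a point by repeatedly deleting an edge followed immediately by its reverse.*

*Proof.* (ii) $\Rightarrow$ (i): Fix $\varepsilon\in(0,1)$. Replace every point $\nu$ of $G$ by $(1-\varepsilon/2)\nu+(\varepsilon/2)\bar\nu$, where $\bar\nu$ is the average of the vertices. This moves $G$ by less than $\varepsilon$ and preserves it as a graph. There is now a $\theta\in(0,1]$ such that every edge can be extended at both ends, by a fraction $\theta$ of its length, within the probability measures.

For $\eta\in(0,1)$, take $H$ from Proposition 3.1. Let $E$ consist of the points dividing each edge into $H$ equal parts, together with the ends of the extended edges. A loop now means a path from $\nu_0$ to $\nu_0$ that moves only between neighbouring division points. It is described by its *walk*, which is its sequence of moves, and by the times of those moves. Moves can be attempted as before, so (1) still holds.

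Let $A$ be the set of loops whose walk is the subdivision of $\gamma$. It suffices to find, for some $\eta$ and $n$, a law with $Q(A)\ge1-\varepsilon$ that agrees to order $k$ with a martingale law. Suppose there is none. By Lemma 2.3, for every $\eta$ and $n$ there is a $k$-local $F_n\ge\mathbf 1_A$ whose expectation under every martingale law is at most $1-\varepsilon$.

*Removing the times:* Fix $\eta$. For each $R$ there are finitely many closed walks with at most $R$ moves, and (1) bounds $F_n$ on their loops uniformly in $n$. For $r\le R$, colour each set of $r$ times by the values of $F_n$, rounded down to multiples of $1/R$, on the loops that move at exactly those times. By Ramsey's theorem, for large enough $n$ there is a set of $R$ times on which each of these colourings is constant. Passing to a subsequence as $R\to\infty$, we obtain a limiting value $F(w)$ for every closed walk $w$.

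Regard $F$ as a function on loops with any given number $N$ of steps, through their walks. It is the pointwise limit of the functions obtained by making those steps at the first $N$ chosen times and applying $F_n$. Each of these functions is $k$-local, and $k$-local functions form a finite-dimensional space. So $F$ is $k$-local. Since inserting pauses at fixed times preserves the martingale property, we also have $\|F\|\le1-\varepsilon$. Finally, $F\ge0$ and $F(\gamma)\ge1$.

*Removing retraced edges:* Let $uv$ be a closed walk with $L$ edges in $G$, and let $e$ be an edge leaving the end of $u$. We identify walks in $G$ with their subdivisions, and $e$ with $[0,1]$. For a loop $x$ on $e$, put $F'(x)=F(uxv)$. This function is non-negative and $k$-local.

Given a martingale on the extended edge, we can precede it by attempts at $u$ and, if it makes a loop, follow it by attempts at $v$. Hence $\|F'\|\le e^{L/\theta}$. All excursions have the same walk, so Proposition 3.1 gives
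$$|F(u\,e\,e^{-1}v)-F(uv)|\le\eta\,e^{L/\theta}.$$
By (1), we also have $F(uv)\le e^{L/\theta}$. We can therefore let $\eta\to0$ along a subsequence on which $F$ converges on every closed walk in $G$. The limit is a function $f$ on $\Pi$ with
$$f\ge0,\qquad f(1)\le1-\varepsilon,\qquad f(\gamma)\ge1.\tag{10}$$

*Using the group:* Extend $f$ linearly to the group ring. For closed walks $w_1,\ldots,w_{k+1}$, the value of $F$ at $(w_1-1)\cdots(w_{k+1}-1)$ is an alternating sum over loops in which each $w_i$ is either performed or replaced by the same number of pauses. Each term of a $k$-local function is unaffected by at least one of these $k+1$ choices, so the sum is zero. Thus $f$ vanishes on $I^{k+1}$.

Let $s=\lfloor k/2\rfloor+1$. By (ii), $\gamma-1\in I^s$. So for every integer $j$ we have $\gamma^j(\gamma-1)^2\in I^{2s}\subset I^{k+1}$. The function $j\mapsto f(\gamma^j)$ therefore has zero second differences on $\mathbb Z$. Being non-negative, it is constant, which contradicts (10).

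(i) $\Rightarrow$ (ii): Suppose that (i) holds and (ii) fails, so that $k\ge2$. Then some monomial $X_{j_1}\cdots X_{j_s}$ with $1\le s\le k/2$ has a coefficient $c\ne0$ in $\psi(\gamma)$.

Choose measurable sets $A_1,\ldots,A_d$ such that $\mu\mapsto(\mu(A_1),\ldots,\mu(A_d))$ is injective on the span of the vertices. This map embeds $G$ in $\mathbb R^d$ and takes forecast sequences to polygons in $[0,1]^d$.

For each edge $e_j$ outside the spanning tree, choose a smooth function $\varphi_j$ that equals $0$ near its start and $1$ near its end. Choose a smooth, compactly supported one-form $\omega_j$ that equals $d\varphi_j$ near $e_j$ and vanishes near every other edge. For a polygon $\beta$, let
$$J(\beta)=\int_{t_1<\cdots<t_s}\omega_{j_1}(d\beta_{t_1})\cdots\omega_{j_s}(d\beta_{t_s}).$$
This is the coefficient of $X_{j_1}\cdots X_{j_s}$ in the generating series of all iterated integrals of these forms. By Chen's identity [3], that series is multiplicative when paths are concatenated. This has two consequences.

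First, $J$ is a sum of terms each depending on at most $s$ updates, so $J^2$ is $k$-local.

Secondly, $J(\beta)=c$ whenever the forecasts follow $\gamma$ to within a sufficiently small $\varepsilon$. To see this, cut $\beta$ into pieces corresponding to the successive edges of $\gamma$. On a piece near an edge of the spanning tree, all the forms vanish. On a piece near $e_j^{\pm1}$, only $\omega_j$ is non-zero and its integral is $\pm1$, so the series of the piece is $\exp(\pm X_j)$. The series of $\beta$ is therefore $\psi(\gamma)$.

Now take a sequence as in Definition 5.1. Let $(x_1,\ldots,x_n)$ be the martingale in $[0,1]^d$ obtained from the auto-calibrated sequence of Definition 2.1. For small $\varepsilon$, the two consequences give
$$\mathbb E[J(x)^2]\ge(1-\varepsilon)c^2.\tag{11}$$
Since $k\ge2$, we also have $|x_n-x_1|\le2\sqrt d\,\varepsilon$ with probability at least $1-\varepsilon$. Write $\Delta_i=x_{i+1}-x_i$ and $V=\sum_i|\Delta_i|^2$. By Burkholder's inequality, every $L^q$ norm of $V$ with $q<\infty$ tends to $0$ with $\varepsilon$, uniformly in $n$.

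Let $J_i^{(m)}$ be the iterated integral of the first $m$ forms along the polygon as far as $x_i$, with $J_i^{(0)}=1$, and let $J_*^{(m)}=\max_i|J_i^{(m)}|$. Chen's identity gives
$$J_{i+1}^{(m)}-J_i^{(m)}=J_i^{(m-1)}\,\omega_{j_m}(x_i)\cdot\Delta_i+O\Big(|\Delta_i|^2\sum_{l<m}J_*^{(l)}\Big).$$
The first term on the right is a martingale difference. The Burkholder–Davis–Gundy and Hölder inequalities give, for $q\ge2$,
$$\|J_*^{(m)}\|_{L^q}\le C_q\,\|V^{1/2}+V\|_{L^{2q}}\sum_{l<m}\|J_*^{(l)}\|_{L^{2q}},$$
where $C_q$ does not depend on $n$ or $\varepsilon$. By induction on $m\ge1$, all these norms tend to $0$ with $\varepsilon$. Taking $m=s$ and $q=2$ contradicts (11).

The last statement follows because the intersection of the $\Pi_s$ is trivial. ∎

*Remark.* The routes that are concealable at every order are the polygonal case of the tree-like paths of Hambly and Lyons [8], which are the paths whose iterated integrals all vanish. Theorem 5.2 allows much more general statistics than iterated integrals: they may be discontinuous, and may depend in any way on the times at which the forecasts are issued.

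## 6. Examples

We give three examples of what can and cannot be concealed.

**Example 6.1.** Apply Corollary 3.5 with $x=0.01$, $y=0.99$ and $\eta=0.01$. The event occurs on 1% of occasions. On at least 99% of occasions, the forecaster at some point gives it probability $0.99$. An assessor who records the outcome and any $k$ chosen updates, for as many independent events as they wish, obtains data with exactly the distribution produced by an auto-calibrated forecaster. That forecaster reaches $0.99$ on at most one occasion in $99$.

**Example 6.2.** Let $Y$ have three possible values, and let $a$ be one circuit of a non-degenerate triangle of forecasts. By Theorem 5.2, $a$ is concealable at order $1$ but not at order $2$. The route $aa^{-1}$ is concealable at every order.

Let $b$ be a circuit of a second triangle that meets the first only at the starting forecast. The class of $aba^{-1}b^{-1}$ lies in $\Pi_2$ but not in $\Pi_3$, so this route is concealable at order $3$ but not at order $4$. More generally, a route with class in $\Pi_s\setminus\Pi_{s+1}$ is concealable exactly at the orders $k\le2s-1$.

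**Example 6.3.** Let $Y$ be real-valued, and let $\nu_0,\ldots,\nu_m$ be any distributions, for instance Normal distributions with widely separated means. The route that visits them in order and then in reverse order is concealable at every order. So, to any accuracy and with probability arbitrarily close to one, any finite list of forecasts can appear within a sequence calibrated to order $k$. The forecasts in the list appear at random times, with mixtures of them in between.

## 7. Discussion

We have shown that the pathwise guarantees of auto-calibration cannot be recovered from the joint distributions of any bounded number of forecasts. This holds even when those distributions all come from a single auto-calibrated sequence. Bounds on maxima and upcrossings therefore test something that is not implied by regressions on a bounded number of lags, or by the synthetic PIT values of short subsequences.

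There is a simple way to include such information in the method of [18]. Forecasts taken at increasing bounded stopping times of an auto-calibrated sequence are again auto-calibrated, by optional sampling. A subsequence can therefore be chosen by waiting until the forecast crosses given levels. Applied to the forecasts of Theorem 4.2(i), this yields, with high probability, forecasts that alternate between $1/4$ and $3/4$. Finding those times requires the assessor to follow the whole sequence.

Our examples need very long sequences. Theorem 4.2(ii) shows that this is unavoidable when many swings are required, and so gives some protection for sequences of practical length. We have not found the correct power of $\log n$ in that theorem, or whether it depends on $k$. Theorem 5.2 concerns closed polygonal routes, and its proof gives no useful bound on the number of forecasts. The laws that we construct are solutions of linear programs, and it would be interesting to have an explicit description of them.

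## Appendix: Additional proofs

*Proof of Lemma 2.3.* The pairs $(Q,P)$, with $Q$ any law and $P$ a martingale law, form a compact convex set. The $k$-local functions form a vector space. The quantity
$$\inf_F\big\{\mathbb E_Q[\mathbf 1_A-F]+\mathbb E_P[F]\big\}$$
equals $Q(A)$ if $Q$ and $P$ agree to order $k$, and is $-\infty$ otherwise. By the minimax theorem, its maximum over $(Q,P)$ is
$$\inf_F\Big\{\max_x\big(\mathbf 1_A(x)-F(x)\big)+\max_P\mathbb E_P[F]\Big\}.$$
Adding a constant to $F$ does not change the expression in braces, so we may take the first maximum to be zero, in which case $F\ge\mathbf 1_A$. Conversely, the first maximum is at most zero whenever $F\ge\mathbf 1_A$. This gives the stated formula. ∎

*Proof of Lemma 3.2.* Let $D$ be the maximum of $|g'|$ on $[0,H]$. Every point of this interval is within $1/2$ of an integer in it, so $|g|\le K+D/2$ throughout. Markov's inequality for polynomials gives
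$$D\le\frac{2k^2}{H}\Big(K+\frac D2\Big)\le\frac{2k^2K}{H}+\frac D2.$$
Hence $|g(1)-g(0)|\le D\le4k^2K/H$. ∎
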